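# The asymptotic variance of particle filters under high-frequency sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic diffusion on a compact manifold is observed every $\delta$ units of time through one noisy scalar sensor. For fixed $\delta$, the variances in the central limit theorem for the bootstrap particle filter are known to be tight in time. We find the order of their limit as $\delta\to0$. If the particles are resampled every $\delta^{-\alpha}$ steps, this order is $\delta^{-(1-\alpha-2^{1-j})+o(1)}$ for $\alpha<1/2$, and it exceeds every power of $1/\delta$ for $\alpha>1/2$. The integer $j$ is determined by iterating the carré du champ on the sensor, and generically it depends only on the dimension. For generic models of dimension at least three, the variance diverges whatever the resampling times.

**Key Words:** Hidden Markov model, Particle filter, Asymptotic variance, High-frequency data, Resampling, Carré du champ

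**Short title:** Particle filters at high frequency.

## 1 Introduction

A particle filter replaces the conditional law of a hidden state by a weighted sample of $N$ points. Its error on a test function $f$, multiplied by $\sqrt N$, is asymptotically Gaussian (Del Moral (2004), Chopin (2004)). The limiting variance is a function of the observations. Its tightness in time was proved by Del Moral and Jacod (2001) for the Kalman model and by Favetto (2012) under two-sided mixing. Whiteley (2013) and Douc *et al.* (2014) obtained stability on non-compact spaces. These results concern a fixed model.

One of Favetto's examples (his Section 4.2) contains a parameter. A diffusion $Z$ on a compact manifold of dimension $m$ is observed through
$$Y_i=g(Z_{i\delta})+\varepsilon_i,$$
where $g$ is real-valued and the $\varepsilon_i$ are standard Gaussian. The variances are tight for every $\delta$, but the available bound is exponentially large in $1/\delta$. What is their true size? More frequent observations concentrate the exact filter, which should reduce the Monte Carlo error. They also force more selection, which should increase it.

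We show that the variance is $\delta^{-\gamma+o(1)}$ and compute $\gamma$. For a generic diffusion, sensor and test function, its values are as follows.

| Dimension $m$ | 1 | 2 | 3–4 | 5–11 | 12–67 |
|---|---|---|---|---|---|
| Resampling at every step | $0$ | $1/2$ | $3/4$ | $7/8$ | $15/16$ |
| Period $\delta^{-\alpha}$, $\alpha\uparrow1/2$ | $-1/2$ | $0$ | $1/4$ | $3/8$ | $7/16$ |

Periods with $\alpha>1/2$ give a superpolynomial variance. For $m\ge2$, the second line is also a lower bound for the variance created by the moves of the particles alone, under any resampling schedule. A better resampling scheme therefore cannot remove the divergence in dimension $m\ge3$.

The closest work on particle filters is that of Chopin *et al.* (2022), who compare resampling schemes for small time steps when the filtering problem has a continuous-time limit. Here the information per unit time diverges. Bickel *et al.* (2008) study weight collapse as the dimension grows, and Zhumekenov *et al.* (2026) construct proposals for low observation noise. On the side of the exact filter, Picard (1993) showed that a non-injective sensor can reveal hidden coordinates through its quadratic variation, on a second time scale. We use an iterated form of this mechanism as a tool and prove the estimates that we need. The Monte Carlo variance further requires control of the importance weights and of the propagation of errors from the whole past.

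Section 2 defines the variances and collects preliminary estimates. Section 3 proves four propositions and then the two main theorems. Section 4 checks the assumptions for generic models and works out a Gaussian example. Two lemmas on the diffusion are proved in the Appendix.

## 2 Notations, assumptions and preliminary results

**(A)** $\mathcal X$ is a compact connected Riemannian manifold without boundary, with dimension $m$ and distance $d$. The process $(Z_t)_{t\in\mathbb R}$ is the stationary diffusion with generator $\frac12\operatorname{div}\nabla+b$. The metric, $b$, $g$ and $f$ are smooth. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $Z$.

Set $X_i=Z_{i\delta}$, with transition kernel $Q$. Let $\mathcal Y_k=\sigma(Y_i,i<k)$ and $\mathcal F_k=\mathcal Y_k\vee\sigma(Z_t,t\le k\delta)$. Write $\mathbf P_x$ for the law of the future given $X_0=x$. The transition densities are smooth and positive. For $t\le1$ they satisfy the classical bounds
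$$p_t(x,x')\le Ct^{-m/2}e^{-d(x,x')^2/(Ct)},\qquad \mathbf P_x\Big(\sup_{s\le t}d(x,Z_s)>r\Big)\le Ce^{-r^2/(Ct)}.\tag{1}$$
Constants $c,C$ never depend on $\delta$. The notation $O(\delta^\infty)$ means $O(\delta^A)$ for every $A$.

### 2.1 The variances

Let $\mathbb Q_k$ be the conditional law of the whole path $X$ given $\mathcal Y_k$. In an integral $\mathbb Q_k[\cdot]$, all observations in the integrand are frozen. The predictor is $\eta_k=\mathcal L(X_k|\mathcal Y_k)$ and the filter is $\pi_k=\mathcal L(X_k|\mathcal Y_{k+1})$. With $G_l(x)=e^{-(Y_l-g(x))^2/2}$, Bayes' formula reads
$$\frac{d\mathbb Q_k}{d\mathbb Q_i}=W_{i,k}:=\prod_{l=i}^{k-1}\frac{G_l(X_l)}{\eta_l(G_l)}.$$
For $i\le k$ and bounded $\varphi$, define
$$h_{i,k}(x)=\mathbb Q_i[W_{i,k}|X_i=x],\qquad D_{i,k}\varphi(x)=\mathbb Q_k[\varphi(X_k)|X_i=x]-\eta_k\varphi .$$
Thus $h_{i,k}(x)$ is the density of $Y_{i:k-1}$ given $X_i=x$, divided by its density given $\mathcal Y_i$. It is a $\mathcal Y_k$-martingale in $k$, and $h_{i,k}\eta_i=\mathcal L(X_i|\mathcal Y_k)$.

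We omit the index $k$ when $k=0$, and set $F_i=h_iD_if$. For $s\le i\le0$, the sequence $M_i=W_{s,i}F_i(X_i)$ is a $\mathbb Q_s$-martingale, with
$$M_i-M_{i-1}=W_{s,i}\big(F_i(X_i)-QF_i(X_{i-1})\big),\qquad \mathbb Q_s[|M_i|\mathbf 1_A]=\mathbb Q_0[|D_if(X_i)|\mathbf 1_A]\tag{2}$$
for every event $A$ determined by the path up to time $i$.

Consider the bootstrap filter with multinomial resampling every $\ell$ steps, read at the end of a period. Apply the central limit theorem of Del Moral (2004, Chapter 9) to the chain of path segments of length $\ell$, and shift the current time to $0$. The asymptotic variance of the predictor is then the finite-past version of
$$\Delta^{(\ell)}(f)=\sum_{i\in-\ell\mathbb N}\mathbb Q_{s}\big[W_{s,i}^2F_i(X_i)^2\big]=\sum_{i\in-\ell\mathbb N}\mathbb Q_0\big[W_{s,i}\,h_i(X_i)\,D_if(X_i)^2\big],\tag{3}$$
where $s=i-\ell+1$ and $\mathbb N=\{0,1,\dots\}$. In that version, both the sum and the conditioning begin when the algorithm starts. For $\ell=1$ it is Favetto's $\Delta_{k|k-1:0}(f)$.

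**Proposition 1.** *For fixed $\delta$ and $\ell$, the asymptotic variances converge in law to the finite variable $\Delta^{(\ell)}(f)$ as the number of periods tends to infinity.*

*Proof.* The density $p_\delta$ is bounded above and below. The proofs of Propositions 2–4 of Favetto (2012) show that predictors forget their initial law at a geometric rate $\rho_\delta<1$, uniformly in the observations. They also give $|D_if|\le C\rho_\delta^{|i|}$ and $h_i\le C_\delta e^{C|Y_i|}$, whatever the starting time. Moreover $\log W_{s,i}\le C\sum_{l=s}^{i-1}(1+|Y_l|)$. As the starting time tends to $-\infty$, each term converges, and these bounds provide an almost surely summable majorant. □

A *schedule* is a random set $\mathcal S\subset\mathbb Z$, unbounded below, such that $\{t\in\mathcal S\}\in\mathcal Y_t$. Resampling takes place just before the move to each $t\in\mathcal S$. Let $t(i)=\max(\mathcal S\cap(-\infty,i])$ and define the *mutation variance*
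$$\Lambda^{\mathcal S}(f)=\sum_{i\le0}\mathbb Q_i\Big[W_{t(i),i}\big(F_i(X_i)-QF_i(X_{i-1})\big)^2\Big].\tag{4}$$
For the periodic schedule, (2) gives
$$\Delta^{(\ell)}(f)=\Lambda^{\mathcal S}(f)+\sum_{t\in\mathcal S,\,t\le0}\pi_{t-1}\big((QF_t)^2\big).$$
In the central limit theorems for better resampling schemes, only the last, non-negative, sum is reduced (Chopin (2004), Gerber *et al.* (2019)).

### 2.2 Depth of a test function

Define finite families of functions by
$$\mathcal G_1=\{g\},\qquad \mathcal G_{j+1}=\mathcal G_j\cup\{\langle\nabla u,\nabla v\rangle:u,v\in\mathcal G_j\}.$$
Let $H_j(x)$ be the span of the $du(x)$, $u\in\mathcal G_j$, and let $H_0=\{0\}$. Call $x$ *regular* if:

- each $\dim H_j$ is constant near $x$, and equals $m$ for some $j$;
- for every $x'\ne x$, some $u\in\bigcup_j\mathcal G_j$ has $u(x')\ne u(x)$.

**(B)** Almost every point is regular.

We say that $f$ has *depth* $j$ at a regular point $x$ if $df\in H_j$ near $x$ and $df(x)\notin H_{j-1}(x)$. Let $\mathcal U_j$ be the set of such points. The time scales are
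$$\tau_j=\delta^{2^{-j}},\qquad\text{so that }\tau_1^2=\delta\text{ and }\tau_{j+1}^2=\tau_j.$$

Near a regular point, choose coordinates $z_a\in\mathcal G_{j_a}$, with levels $1=j_1\le\dots\le j_m$, such that $\{dz_a:j_a\le j\}$ is a basis of $H_j$ for each $j$. Necessarily $z_1=g$. On a coordinate cube, a function whose differential lies in $H_j$ depends only on the coordinates of level at most $j$. By compactness, one family $\mathcal G_R$ separates a neighbourhood of the point from the complement of the open cube. Hence the regular set is open, and so is $\mathcal U_j$.

### 2.3 Local estimates

Our theorems hold in probability on $\{X_0\in\mathcal U_j\}$. By a countable covering, it suffices to prove them on $\Omega_0=\{X_0\in\mathcal B\}$, where $\mathcal B$ is a small closed cube around a point of $\mathcal U_j$. Take a slightly larger closed cube $\mathcal B'$ on which $\partial_af\neq0$ for a coordinate $a$ of level $j$. On $\mathcal B'$, $f$ agrees with a smooth function $\tilde f$ of the elements of $\mathcal G_j$.

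We write $\xi=O_P(r_\delta)$ if $\mathbf 1_{\Omega_0}\xi/r_\delta$ is bounded in probability as $\delta\to0$. We call $\xi$ *negligible* if $\xi=O_P(\delta^A)$ for all $A$.

By **(B)** and (1), there is a compact set $\mathcal K\supset\mathcal B'$ of regular points with $\sup_x\mathbf P_x(Z_1\notin\mathcal K)\le1/10$. Let $\mathcal K^+$ be a compact neighbourhood of $\mathcal K$ in the regular set, and cover it by finitely many cubes compactly contained in charts. Choose $R\ge j$ so that $\mathcal G_R$ contains all their coordinates and separates each point of $\mathcal K^+$ from every other point. Put
$$d_\delta(x,x')^2=\sum_{l\le R}\ \sum_{u\in\mathcal G_l}\frac{(u(x)-u(x'))^2}{\tau_l}.$$
On each cube, $d_\delta^2$ is comparable to $\sum_a(z_a-z'_a)^2/\tau_{j_a}$. For fixed $r>0$, compactness gives
$$x\in\mathcal K^+,\ d(x,x')\ge r\ \Longrightarrow\ d_\delta(x,x')\ge c_r\tau_R^{-1/2}.\tag{5}$$
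Since $g$ is a coordinate on each cube, integrating (1) gives
$$\mathbf P_x(Z_t\in\mathcal K,\ |g(Z_t)-y|\le r)\le Cr/\sqrt t\qquad(t\le1).\tag{6}$$

Lemma 1 of the Appendix estimates the elements of $\mathcal G_l$ from $n_l\asymp\tau_l/\delta$ observations. Set $n=n_R$. Apply these estimators to the windows ending at $k-1$, and let $\hat X_k$ be a measurable least-squares fit to them, with the weights of $d_\delta$. The lemma and (1) give, for every $p\ge1$ and every smooth function $u$ of $\mathcal G_l$,
$$\mathbf E[d_\delta(\hat X_k,X_k)^p|\mathcal F_{k-n}]\le C_p,\qquad\|u(X_k)-\eta_ku\|_p\le C_p\sqrt{\tau_l}.\tag{7}$$
Consequently, for every $\kappa>0$,
$$\mathbb Q_0(X_i\notin\mathcal B'\text{ for some }-\delta^{\kappa-1}\le i\le0)\quad\text{is negligible.}\tag{8}$$
Indeed, let $X'$ be a conditionally independent copy of $X$ given $\mathcal Y_0$. For fixed $r$, (5) and (7) give $\mathbf P(\Omega_0,\,d(X_0,X_0')>r)=O(\delta^\infty)$, and (1) controls the displacement of $X'$.

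Jensen's inequality gives
$$\log W_{s,i}\le\sum_{l=s}^{i-1}\Big\{\varepsilon_l\,(g(X_l)-\eta_lg)+\tfrac12\eta_l\big((g(X_l)-g)^2\big)\Big\}.$$
By (7) and Burkholder's inequality,
$$\Big\|\max_{s\le i\le s+q}\log W_{s,i}\Big\|_p\le C_p\big(\sqrt{q\tau_1}+q\tau_1\big).\tag{9}$$

Finally, suppose that $d_\delta(x,x')\le K$ and that one of the two points lies in $\mathcal K^+$. Lemma 2 of the Appendix gives, uniformly over these points and over $A\in\sigma(Y_i,i\ge0;\,X_i,i\ge n)$,
$$\mathbf P_x(A)\le C_K\,\mathbf P_{x'}(A)^{1/2}+O(\delta^\infty).\tag{10}$$
Let $\lambda$ be the likelihood ratio of $\mathbf P_x$ to $\mathbf P_{x'}$ on finitely many of these variables. Taking $A=\{\lambda>t\}$, for which $\mathbf P_{x'}(A)\le\mathbf P_x(A)/t$, we obtain
$$\mathbf P_x(\lambda>t)\le C_K^2/t+O(\delta^\infty).\tag{11}$$

## 3 Order of the asymptotic variances

Assumptions **(A)** and **(B)** hold throughout this section. We first show that an error keeps its influence for a time of order $\tau_j$.

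**Proposition 2.** *Let $\sigma^2=\operatorname{Var}_{\eta_0}f$. For every $\epsilon>0$ there is $c>0$ such that, for small $\delta$, the following holds on $\Omega_0$ outside an event of probability at most $\epsilon$:*
$$\sigma\le\sqrt{\tau_j}/c,\qquad\mathbb Q_0|D_if(X_i)|\ge c\sqrt{\tau_j}\quad\text{for all }-c\tau_j/\delta\le i\le0.$$

*Proof.* The first bound follows from (7), applied to $\tilde f$, and (8).

The time reversal of $Z$ has the same metric and a smooth drift. Thus (10) applies to the laws $\mathbf P^*_x$ of the past observations given $X_0=x$. Let $A_x=\{|f(x)-\eta_0f|\le\theta\sqrt{\tau_j}\}$. For $t\in[0,1]$, let $x_t$ be $x$ shifted by $t\sqrt{\tau_j}$ along the coordinate $a$ chosen in Section 2.3. Then $d_\delta(x,x_t)\le C$.

For fixed observations, $A_{x_t}$ occurs for a set of $t$ of measure at most $C\theta$. Hence
$$\int_0^1\mathbf P^*_{x_t}(A_{x_t})\,dt\le C\Big(\int_0^1\mathbf P^*_x(A_{x_t})\,dt\Big)^{1/2}+o(1)\le C\sqrt\theta+o(1).$$
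Integrate in $x$ over a cube lying strictly between $\mathcal B$ and $\mathcal B'$. Since $X_0$ has a bounded density,
$$\mathbf P\big(\Omega_0,\ |D_0f(X_0)|\le\theta\sqrt{\tau_j}\big)\le C\sqrt\theta+o(1).$$
The ratio $|D_0f(X_0)|/\mathbb Q_0|D_0f(X_0)|$ has mean one, so the claim holds for $i=0$.

The sequence $D_if(X_i)$ is a $\mathbb Q_0$-martingale. Therefore $\mathbb Q_0|D_0f(X_0)|-\mathbb Q_0|D_if(X_i)|$ is non-negative and increases with $|i|$. Its mean is at most $\|f(X_0)-f(X_i)\|_2\le C\sqrt{|i|\delta}$. Markov's inequality concludes the proof. □

The next proposition bounds the weights.

**Proposition 3.** *Let $T=\delta^{-m/2-2}$. For all $k\ge0$ and $\epsilon>0$,*
$$\mathbf E\|h_{0,k}\|_\infty\le C\delta^{-m/2},\qquad\mathbf E\big[h_{0,k}(X_0)\wedge T;\,X_0\in\mathcal K\big]\le C_\epsilon\delta^{-\epsilon}.$$

*Proof.* Let $q_x$ be the density of $Y_{0:k-1}$ under $\mathbf P_x$. The first expectation equals $\int\sup_xq_x(y)\,dy$. Bound $p_\delta$ by $C\delta^{-m/2}$ in the first transition, and use $\int\sup_xe^{-(y-g(x))^2/2}dy<\infty$.

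For the second bound, cover $\mathcal K$ by its intersections with the cells of coordinate grids of sides $\sqrt{\tau_{j_a}}$. These cells have bounded $d_\delta$-diameter. A $d_\delta$-ball of radius $r\ge1$ meets at most $Cr^m$ of them.

Condition on $\mathcal Y_0$, and let $x$ lie in a cell $J$ with $\eta_0(J)>0$. If $h_{0,k}(x)>t$, then $\int_Jq_{x'}\,\eta_0(dx')<q_x/t$. So $q_x/q_{x'}>t\,\eta_0(J)/2$ for at least half of the points $x'$ under $\eta_0(\cdot|J)$. By (11),
$$\int_J\mathbf P_x(h_{0,k}(x)>t)\,\eta_0(dx)\le C/t+O(\delta^\infty).$$
Sum over the cells meeting the ball of radius $\delta^{-\epsilon/(2m)}$ around $\hat X_0$. With (7), this gives
$$\mathbf P(h_{0,k}(X_0)>t,\ X_0\in\mathcal K)\le C\delta^{-\epsilon/2}/t+O(\delta^\infty).$$
Integrate over $1\le t\le T$. □

We now prove forgetting on a vanishing time scale. The cancellation between two copies of the signal comes from Kleptsyna and Veretennikov (2008) and Douc *et al.* (2009), and is also used by Favetto. The two-step minorization adapts the construction of small sets by Jain and Jamison (1967).

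**Proposition 4.** *There is a non-increasing sequence of $\mathcal Y_0$-measurable variables $\Pi_L\in[0,1]$ such that, for all bounded $\varphi$,*
$$\mathbb Q_0[D_i\varphi(X_i)^2]\le4\|\varphi\|_\infty^2\,\Pi_L\qquad(i\le-3nL).$$
*Moreover $\mathbf E\Pi_L\le C\delta^{-1}e^{-c\delta L}$, and $\Pi_{L_0}$ is negligible for $L_0=\lceil\tau_R^{-1/2}\rceil$.*

*Proof. Step 1: a minorization.* Consider the block from $k$ to $k+3n$, and put $\hat x=\hat X_{k+n}$, $\hat w=\hat X_{k+2n}$. Let $Y^{(1)}$ and $Y^{(2)}$ be the observations in its second and last thirds. Let $\kappa_1(x,w)$ be the joint density of $(Y^{(1)},X_{k+2n}=w)$ given $X_{k+n}=x$. Define $\kappa_2(w,z)$ likewise for $(Y^{(2)},X_{k+3n}=z)$. Set
$$\lambda_1=\frac{\kappa_1(x,w)}{\kappa_1(\hat x,w)},\qquad\lambda_2=\frac{\kappa_2(w,z)}{\kappa_2(\hat w,z)},\qquad J(x,z)=\int\lambda_1\lambda_2\,\mu(dw),$$
where $\mu$ is the probability proportional to $\kappa_1(\hat x,w)\,dw$. For $\theta>0$, define
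$$A_1=\{x:\mu(\lambda_1\ge\theta)\ge\tfrac23\},\qquad A_2=\{z:\mu(\lambda_2\ge\theta)\ge\tfrac23\},\qquad r(x,z)=\frac{\theta^2\mathbf 1_{A_1}(x)\mathbf 1_{A_2}(z)}{3J(x,z)}.$$
Then $0\le r\le1$. Also, $r(x,z)\int\kappa_1\kappa_2\,dw$ is a function of $x$ times a function of $z$.

*Step 2: the minorization is usually effective.* We claim that $\theta$ and $c_0>0$ can be chosen so that, for small $\delta$,
$$\mathbf P\big(r(X_{k+n},X_{k+3n})<c_0\,\big|\,\mathcal F_k\big)\le1/10\quad\text{on }\{X_k\in\mathcal K\}.\tag{12}$$
By (1) and (7), outside conditional probability $1/20$, the point $x=X_{k+n}$ is within $o(1)$ of $\mathcal K$ and $d_\delta(x,\hat x)\le K$ for a fixed $K$. Condition on $\mathcal F_{k+n}$ in this event.

The true law $P$ of $(Y^{(1)},w,Y^{(2)},z)$ has density $\kappa_1(x,w)\kappa_2(w,z)$. Since $\hat w$ is a function of $Y^{(1)}$, the product $\kappa_1(\hat x,w)\kappa_2(\hat w,z)$ is the density of another probability $P'$, and $dP/dP'=\lambda_1\lambda_2$.

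Under both laws, (1), (5) and (7) show that $w\in\mathcal K^+$ with probability $1-o(1)$ and that $d_\delta(w,\hat w)$ has bounded mean. By (11), the $\lambda_i$ are bounded in $P$-probability and the $1/\lambda_i$ are bounded in $P'$-probability, uniformly as $\delta\to0$.

Choose $t$ with $P(\lambda_1\lambda_2>t)\le1/40$, and put $\epsilon=1/(280t)$. Choose $\theta$ with $P'(\lambda_i<\theta)\le\epsilon$ for $i=1,2$. Under $P'$, the law of $w$ given the other variables is $\mu$. Markov's inequality therefore gives
$$P'(x\notin A_1)\le3\epsilon,\qquad P'(z\notin A_2)\le3\epsilon,\qquad P'(J>1/\epsilon)\le\epsilon.$$
For $c_0=\theta^2\epsilon/3$, we get $P(r<c_0)\le1/40+7\epsilon t=1/20$. This proves (12).

*Step 3: cancellation.* Let $r_\nu$ be the value of $r$ on the block starting at $-3n\nu$. Let $r'_\nu$ be its value on a second path $X'$, and set
$$\Pi_L=\mathbb Q_0^{\otimes2}\Big[\prod_{\nu=1}^L(1-r_\nu r'_\nu)\Big].$$
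We have
$$\mathbb Q_0[D_i\varphi(X_i)^2]=\mathbb Q_0^{\otimes2}\big[D_i\varphi(X_i)\,(\varphi(X_0)-\varphi(X_0'))\big].$$
Multiply the integrand by a non-empty product of distinct factors $r_\nu r'_\nu$, and select one of the corresponding blocks. By the product form in Step 1, the weighted law of the variables involved is invariant under exchanging the two paths from the end of that block onwards. The integrand changes sign, so the integral vanishes. We may thus insert $\prod_\nu(1-r_\nu r'_\nu)$ without changing the original integral. This proves the first assertion.

*Step 4: counting blocks.* For one path, let $B_1$ count the blocks that start outside $\mathcal K$. Let $B_2$ count those that start in $\mathcal K$ and have $r_\nu<c_0$. If both counts are at most $L/5$ for both paths, at least $L/5$ blocks have $r_\nu r'_\nu\ge c_0^2$. Hence
$$\Pi_L\le(1-c_0^2)^{L/5}+2\mathbb Q_0(B_1>L/5)+2\mathbb Q_0(B_2>L/5).$$
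By (12) and Azuma's inequality, $\mathbf P(B_2>L/5)\le e^{-cL}$.

For $B_1$, split the blocks into residue classes modulo $\lceil1/\delta\rceil$. Within a class, starting times are at least one unit apart, so each start is outside $\mathcal K$ with conditional probability at most $1/10$. Azuma's inequality and a union bound give $\mathbf P(B_1>L/5)\le C\delta^{-1}e^{-c\delta L}$.

When $L=L_0$, the blocks span a time $O(\sqrt{\tau_R})$, and $\mathbb Q_0(B_1>0)$ is negligible by (8). □

Forgetting has been proved only on the slowest scale, which may be much longer than $\tau_j$. To reach $\tau_j$, we bound the errors by increments of the martingale $h_{0,k}$ and let the sum telescope. Clark *et al.* (1999) telescope relative entropy in a similar way for the exact filter.

**Proposition 5.** *Let $\ell\le\delta^{-1/2}$ and $V(\varphi)=\sum_{i\in-\ell\mathbb N}\eta_i(h_i^2(D_i\varphi)^2)$. For every $\epsilon>0$,*
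$$\sup_{\|\varphi\|_\infty\le1}V(\varphi)=O_P\Big(\frac{\delta^{-\epsilon}}{\ell\delta}\Big),\qquad V(f)=O_P\Big(\frac{\delta^{-\epsilon}\tau_j^2}{\ell\delta}\Big).$$

*Proof. Step 1: truncation.* Let $I=\{i\in-\ell\mathbb N:i>-3nL_0\}$, so that $|I|\le1/(\ell\delta)$ for small $\delta$. Define
$$\tilde V(\varphi)=\sum_{i\in I}\eta_i\big(\mathbf 1_{\mathcal K}\mathbf 1_{\{h_i\le T\}}h_i^2(D_i\varphi)^2\big).$$
We claim that $V-\tilde V$ is negligible, uniformly over $\|\varphi\|_\infty\le1$.

With $L(i)=\lfloor|i|/(3n)\rfloor$, the terms outside $I$ total at most
$$4\,\Pi_{L_0}^{1/2}\sum_{i\le0}\|h_i\|_\infty\Pi_{L(i)}^{1/2}.$$
The square root of the last sum has mean at most $\sum_i(\mathbf E\|h_i\|_\infty)^{1/2}(\mathbf E\Pi_{L(i)})^{1/4}$. By Propositions 3 and 4, this is bounded by a power of $1/\delta$, so these terms are negligible.

Next, $\max_{i\in I}\|h_i\|_\infty\le T$ with probability $1-O(\delta)$. On this event, removing $\mathcal K^c$ costs at most $4T\sum_{i\in I}\mathbb Q_0(X_i\notin\mathcal K)$, which is negligible by (8).

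The map $\tilde V^{1/2}$ is a seminorm that vanishes on constants. Jensen's inequality and Proposition 3 give, uniformly in $\varphi$,
$$\tilde V(\varphi)\le|I|\,T\,\eta_0(\varphi^2),\qquad\tilde V(\varphi)\le\|\varphi\|_\infty^2\,O_P\big(\delta^{-\epsilon}/(\ell\delta)\big).\tag{13}$$
This proves the first assertion.

*Step 2: replacing $f$ by a forecast.* Let $S$ be the statistic of Lemma 1 for $\tilde f$. Put $\gamma=\delta^{-\epsilon}\sqrt{\tau_j}$. Let $s_k(y)$ be $S(y)-\eta_k\tilde f$ clipped to $[-\gamma,\gamma]$, and define
$$\varphi_k(x)=\int s_k(y)\,\mathbf P_x(Y_{0:n_j-1}\in dy).$$
Write $f=\eta_0\tilde f+\varphi_0+\beta+\chi$, where $\beta(x)=\tilde f(x)-\mathbf E_xS$. Lemma 1 gives $\|\beta\|_\infty\le C\tau_j$.

The remainder $\chi$ is $f-\tilde f$ plus the mean clipping error. By Lemma 1 and (7), $\mathbf P(|S-\eta_0\tilde f|>\gamma)=O(\delta^\infty)$. Together with (8), this shows that $\eta_0(\chi^2)$ is negligible. By (13), it remains to bound $\tilde V(\varphi_0)$.

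*Step 3: telescoping.* Let $q\le2n_j$ be the least multiple of $\ell$ that is at least $n_j$. Bayes' formula gives, for each $x$,
$$h_{0,k}(x)D_{0,k}\varphi_k(x)=\mathbf E\big[(h_{0,k+q}(x)-h_{0,k}(x))\,s_k(Y_{k:k+n_j-1})\,\big|\,\mathcal Y_k\big].$$
The increment of $h$ has conditional mean zero, so its mean absolute value is twice the mean of its negative part. Thus
$$(h_{0,k}D_{0,k}\varphi_k)^2\le4\gamma^2\,\mathbf E\big[((h_{0,k+q}-h_{0,k})^-)^2\,\big|\,\mathcal Y_k\big].$$
Let $\psi(u)=u^2$ on $[0,T]$ and $\psi(u)=2Tu-T^2$ beyond. For $u,u'\ge0$,
$$\mathbf 1_{\{u\le T\}}((u'-u)^-)^2\le\psi(u')-\psi(u)-\psi'(u)(u'-u).$$
By stationarity, the term $i=-k$ of $\mathbf E\tilde V(\varphi_0)$ is therefore at most
$$4\gamma^2\,\mathbf E\,\eta_0\big(\mathbf 1_{\mathcal K}[\psi(h_{0,k+q})-\psi(h_{0,k})]\big).$$
These bounds telescope along $q/\ell$ arithmetic progressions. Since $\psi(u)\le2u(u\wedge T)$, Proposition 3 yields
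$$\mathbf E\tilde V(\varphi_0)\le C\gamma^2\delta^{-\epsilon}q/\ell\le C\delta^{-3\epsilon}\tau_j^2/(\ell\delta).$$
As $\epsilon$ is arbitrary, the result follows. □

**Theorem 1.** *Let $\ell=\lfloor\delta^{-\alpha}\rfloor$. As $\delta\to0$, in probability on $\{X_0\in\mathcal U_j\}$,*
$$\frac{\log\Delta^{(\ell)}(f)}{\log(1/\delta)}\longrightarrow\begin{cases}1-\alpha-2^{1-j}&\text{if }0\le\alpha<1/2,\\ +\infty&\text{if }\alpha>1/2.\end{cases}$$

*Proof. Lower bound.* By (2), each term of (3) is at least $(\mathbb Q_0|D_if(X_i)|)^2$. On the event of Proposition 2, this gives $\Delta^{(\ell)}(f)\ge c^3\tau_j^2/(\ell\delta)$.

*Upper bound for $\alpha<1/2$.* By (9), $\mathbf P(W_{s,i}>2)=O(\delta^\infty)$. Write $W_{s,i}=h_{s,i}(X_s)\,\omega_i$, where
$$\omega_i=\frac{\prod_{l=s}^{i-1}G_l(X_l)}{\mathbf E'\prod_{l=s}^{i-1}G_l(X'_l)}$$
and $\mathbf E'$ integrates an independent $Q$-chain started from $X_s$. Apply Jensen's inequality to the denominator and integrate the Gaussian noises. This gives
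$$\mathbf E\omega_i^4\le\mathbf E\exp\Big(10\sum_{l=s}^{i-1}\mathbf E'(g(X_l)-g(X'_l))^2\Big)\le C,$$
where the last bound follows from (1) and $\ell^2\delta\to0$. From (3),
$$\Delta^{(\ell)}(f)\le2V(f)+\sum_{i\in-\ell\mathbb N}\|h_{s,i}\|_\infty\|h_i\|_\infty\,\mathbb Q_0\big[\omega_i\mathbf 1_{\{W_{s,i}>2\}}D_if(X_i)^2\big].$$
By Hölder's inequality and Propositions 3 and 4, the cube root of the $i$-th summand has mean at most $O(\delta^\infty)(\mathbf E\Pi_{L(i)})^{1/6}$. The sum is therefore negligible, and Proposition 5 applies.

*The case $\alpha>1/2$.* Choose $\alpha'\in(1/2,\alpha\wedge1)$, and put $q=\lceil\delta^{-\alpha'}\rceil$ and $\epsilon=(\alpha'-1/2)/4$. Fix an integer $L$. Let $A$ be the event that
$$X_i\in\mathcal K\quad\text{and}\quad|g(X_i)-\eta_ig|\le\delta^{-\epsilon}\sqrt{\tau_1}\qquad\text{for }i=0,-q,\dots,-(L-1)q.$$
By (7) and (8), $\mathbb Q_0(A^c)$ is negligible. For small $\delta$ we have $Lq<\ell$, so repeated use of (6) gives $\mathbb Q_{1-\ell}(A)\le(C\delta^\epsilon)^L$. Apply the Cauchy–Schwarz inequality to the term $i=0$ of (3):
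$$\Delta^{(\ell)}(f)\ge\frac{\mathbb Q_0[|D_0f(X_0)|\mathbf 1_A]^2}{\mathbb Q_{1-\ell}(A)}.$$
By Proposition 2, the numerator is at least of order $\tau_j$ in probability. Since $L$ is arbitrary, the theorem follows. □

**Remark.** For $\ell=1$, the filtering variance $\Gamma(f)$ has the same exponent. Indeed, Proposition 1 of Favetto (2012) gives $\Gamma(\varphi)=\Delta^{(1)}\big(G_0(\varphi-\pi_0\varphi)/\eta_0(G_0)\big)$, and shows that the prediction variance at time $1$ is $\operatorname{Var}_{\eta_1}f+\Gamma(Qf)$. The first term tends to $0$. Since $\|Qf-f\|_\infty\le C\delta$, Proposition 5 gives $\Gamma(Qf-f)=O_P(\delta^{1-\epsilon})$. Finally, $\Gamma^{1/2}$ is a seminorm and $\tau_j^2/\delta\ge1$.

**Theorem 2.** *Let $j\ge2$. For every $\epsilon>0$ there is $c>0$ such that, for small $\delta$ and every schedule $\mathcal S$,*
$$\mathbf P\Big(X_0\in\mathcal U_j,\ \Lambda^{\mathcal S}(f)<c\,\delta^{-(1/2-2^{1-j})}\Big)\le\epsilon.$$
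*In particular, the mutation variance diverges when $j\ge3$.*

*Proof.* Work on the event of Proposition 2, with constant $c_1$. Cut $[-c_1\tau_j/\delta,0]$ into complete blocks $(s,k]$ of length $\lceil K\delta^{-1/2}\rceil$, where $K\ge1$ is fixed. Since $j\ge2$, there are at least $c_1\tau_j/(2K\tau_1)$ blocks for small $\delta$. By (2), the contribution of one block to (4) is
$$\Lambda_{s,k}=\sum_{s<i\le k}\mathbb Q_s\Big[\frac{W_{t(i),i}}{W_{s,i}}(M_i-M_{i-1})^2\Big].$$
The ratio equals $1/W_{s,t(i)}$ if $t(i)>s$, and $W_{t(s),s}$ otherwise. For $\theta>1$, it is at least $1/\theta$ on
$$B_i=\Big\{W_{t(s),s}\ge1/\theta,\ \max_{s\le l\le i}W_{s,l}\le\theta\Big\}.$$
With the observations frozen, these events are predictable and decreasing. Orthogonality of martingale increments gives $\theta\Lambda_{s,k}\ge\mathbb Q_s[(M_k-M_s)^2\mathbf 1_{B_k}]$. Set
$$A=B_k\cap\{X_k\in\mathcal K,\ |g(X_k)-\eta_kg|\le K^{1/4}\sqrt{\tau_1}\}.$$
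By (6), $\mathbb Q_s(A|X_s)\le CK^{-1/4}$. Hence, using (2),
$$\sqrt{\theta\Lambda_{s,k}}\ge\mathbb Q_s\big[(|M_k|-|M_s|)\mathbf 1_A\big]\ge\mathbb Q_0|D_kf(X_k)|-\sigma\big(\mathbb Q_0(A^c)^{1/2}+CK^{-1/4}\big).\tag{14}$$

As $t(s)$ is $\mathcal Y_s$-measurable, $\mathbf E[1/W_{t(s),s}]=1$. Combining this with (7)–(9), we get, uniformly over blocks and schedules,
$$\mathbf E[\mathbb Q_0(A^c);\Omega_0]\le CK^{-1/2}+1/\theta+CK/\log\theta+o(1).$$
Choose $K$ large, then $\theta$ large. By Markov's inequality, outside an event of arbitrarily small probability, the last parenthesis in (14) is at most $c_1^2/2$ for at least half of the blocks. Each such block contributes at least $c_1^2\tau_j/(4\theta)$. Their sum is at least $c\tau_j^2/\tau_1$, as required. □

## 4 Discussion and examples

### 4.1 Checking (B)

Let $m_1=1$ and $m_{j+1}=1+m_j(m_j+1)/2$. This sequence begins $1,2,4,11,67$.

**Proposition 6.** *For a residual set of triples (metric, $g$, $f$) in the $C^\infty$ topology, and for every drift $b$, assumption* **(B)** *holds and $f$ has depth $\min\{j:m_j\ge m\}$ almost everywhere.*

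*Proof.* The family $\mathcal G_j$ consists of $m_j$ formal expressions. List them by increasing level as $t_1=g,t_2,\dots$. The conditions
$$dt_1\wedge\dots\wedge dt_m\ne0,\qquad dt_1\wedge\dots\wedge dt_{m-1}\wedge df\ne0$$
imply the required rank and depth properties. In a chart, they express the non-vanishing of two polynomials in the jets of $g$, $f$ and the inverse metric $(a^{pq})$.

These polynomials are non-zero. To see this, take $g=x_1$ and $f=x_m$ near the origin. For each $2\le l\le m$, write $t_l=\langle\nabla t_p,\nabla t_q\rangle$ with $p\le q<l$, and set $a^{pq}=a^{qp}=\mathbf 1_{p=q}+x_l$. Take the remaining entries from the identity matrix. By induction, $dt_l=dx_l$.

The zero sets of the polynomials are thus finite unions of submanifolds of positive codimension. By Thom's jet transversality theorem, both conditions generically hold almost everywhere.

For separation, let $u_0=g$ and $u_{l+1}=\langle\nabla g,\nabla u_l\rangle$. The function $u_l$ involves derivatives of $g$ of order at most $l$. For $l\ge2$, its top-order part is $2\,\partial^lg(\nabla g,\dots,\nabla g)$. Where $dg(x)\ne0$, the equations $u_l(x)=u_l(x')$, $0\le l\le m$, therefore define a submanifold of codimension $m+1$ in the space of pairs of jets.

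By multijet transversality (Golubitsky and Guillemin (1973), Chapter II), the corresponding pairs $x\neq x'$ generically form a manifold of dimension $m-1$, possibly empty. Its projection on $\mathcal X$ has measure zero. □

Proposition 6 and Theorem 1 give the table of the Introduction.

### 4.2 The Gaussian case

The first entry of the table can be compared with an explicit non-compact model. Let $Z$ be Brownian motion on $\mathbb R$ and $f(x)=g(x)=x$. The steady predictive variance $P$ solves $P=P/(1+P)+\delta$, so $P\sim\sqrt\delta$.

Let $\xi=X_{-k}-\mathbf E[X_{-k}|\mathcal Y_0]$, with variance $v$. Gaussian integration gives $\mathbf E[h_{-k}(X_{-k})|\xi]=P/v$. The Kalman recursion gives $D_{-k}f(X_{-k})=\xi/q_k$, where $q_0=q_1=1$ and $q_{k+1}=(2+\delta)q_k-q_{k-1}$. With $2\cosh\lambda=2+\delta$, we obtain
$$\mathbf E\Delta^{(1)}(f)=P\sum_{k\ge0}\frac{\cosh^2(\lambda/2)}{\cosh^2((k-\frac12)\lambda)}\longrightarrow\int_0^\infty\frac{dt}{\cosh^2t}=1.$$

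### 4.3 Scope

The limits are taken in the order $N\to\infty$, time $\to\infty$, $\delta\to0$, so the results are not finite-$N$ bounds. The upper bound in Theorem 1 loses a factor $\delta^{-o(1)}$ and does not cover $\alpha=1/2$. Theorem 2 concerns particles that move independently under $Q$. It does not apply to proposals guided by the observations.

## 5 Appendix

### 5.1 Estimation lemma

The construction iterates pre-averaging (Jacod *et al.* (2009)), with a bias correction in the manner of Zhou (1996).

**Lemma 1.** *There are increasing integers $n_j$, with $\tau_j\le n_j\delta\le C_j\tau_j$, such that the following holds. For each smooth function $u$ of the elements of $\mathcal G_j$, there is a statistic $S=S(Y_{0:n_j-1})$, bounded uniformly in $\delta$, with*
$$|\mathbf E_xS-u(x)|\le C\tau_j,\qquad\mathbf E_x|S-u(x)|^p\le C_p\tau_j^{p/2}\qquad(x\in\mathcal X,\ p\ge1).$$

*Proof.* By Taylor's formula, both estimates are preserved when a smooth compactly supported function is applied to several such statistics. This also provides boundedness. It therefore suffices to treat $u\in\mathcal G_j$. For $g$, take the mean of $n_1=\lceil\delta^{-1/2}\rceil$ observations.

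A statistic of level $j$ remains valid at level $j+1$. By polarization, it remains to pass from $u$ at level $j$ to $|\nabla u|^2$ at level $j+1$. Put $w=n_j\delta$, $L=\lceil\tau_j^{-1/2}\rceil$ and $n_{j+1}=(L+2)n_j$. Let $S_k$ be the statistic for $u$ on the window starting at $kn_j$. Let $u_k=u(Z_{kw})$ and $e_k=S_k-u_k$. Define
$$S'=\frac1{Lw}\sum_{k=0}^{L-1}\big\{(S_{k+2}-S_k)^2-(S_{k+1}-S_k)^2\big\}.$$
The expression in braces equals $e_{k+2}^2-e_{k+1}^2+wT_k$, where
$$\begin{aligned}wT_k={}&(u_{k+2}-u_{k+1})^2+2(u_{k+2}-u_{k+1})(u_{k+1}-S_k)\\&+2e_{k+2}(u_{k+2}-S_k)-2e_{k+1}(u_{k+1}-S_k).\end{aligned}$$
The squared errors telescope, and contribute $O(1/L)=O(\tau_{j+1})$ in every $L^p$.

Every factor in $wT_k$ is $O(\sqrt w)$ in every $L^p$, uniformly in the starting point. In each of the last three products, the first factor has conditional mean $O(w)$ at the start of its window, and the second is already known at that time. Itô's formula for the first term thus gives
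$$\|T_k\|_p\le C_p,\qquad\mathbf E[T_k|\mathcal F_{kn_j}]=|\nabla u|^2(Z_{kw})+O(\sqrt w).$$
The centred $T_k$ are martingale differences along each residue class modulo $3$. By Burkholder's inequality, their average is $O(L^{-1/2})=O(\sqrt{\tau_{j+1}})$ in every $L^p$.

Finally, the average of $|\nabla u|^2(Z_{kw})-|\nabla u|^2(x)$ has mean $O(Lw)$ and $L^p$ norm $O(\sqrt{Lw})$. Since $Lw\asymp\sqrt w\asymp\tau_{j+1}$, both estimates follow. □

### 5.2 Coupling lemma

We adapt the coupling by change of measure of Wang (2011), giving each coordinate its own time scale.

**Lemma 2.** *Inequality (10) holds.*

*Proof. Step 1: local form.* By (5), for small $\delta$ both points lie in one coordinate cube, at a fixed distance from its boundary. In this cube,
$$dZ=\beta(Z)\,dt+\Sigma(Z)\,dB,$$
where $\Sigma$ is the lower triangular Cholesky factor of $(\langle\nabla z_a,\nabla z_{a'}\rangle)$. Its row $\Sigma_a$ is a smooth function of the upper left $a\times a$ block of this matrix, whose entries belong to $\mathcal G_{j_a+1}$. Hence $\Sigma_a$ depends only on the coordinates of level at most $j_a+1$.

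Extend the coefficients to $\mathbb R^m$ by composing with the projection onto the closed cube. This preserves the dependence just described, ellipticity and the Lipschitz property. Keep $z_1$ as the sensor. By (1), the laws up to time $t_*=n\delta\ge\tau_R$ change by $O(\delta^\infty)$ in total variation.

By the Markov property, it now suffices to prove (10) in the extended model for $[0,1]$-valued functions $\Phi$ of $(Y_{0:n-1},Z_{t_*})$.

*Step 2: the coupling.* Set $\theta_a(t)=\tau_{j_a}\wedge(t_*-t)$ and $\Theta=\operatorname{diag}(\theta_a)$. Start $Z$ at $x$ and $Z'$ at $x'$. With $\xi=Z'-Z$, let
$$dZ'=\beta(Z')\,dt+\Sigma(Z')\,dB-\kappa\,\Theta^{-1}\xi\,dt\qquad(t<t_*).$$
Write $\{\cdot\}$ for the fractional part, and define
$$\rho=\sum_a\frac{\xi_a^2}{\theta_a^2},\qquad U_t=\sum_a\frac{\xi_a^2}{\theta_a}+\{t/\delta\}\,\xi_1^2+\sum_{0\le i\delta\le t}\xi_1(i\delta)^2+\int_0^t\rho\,ds.$$
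The jumps cancel, so $U$ is continuous. Also $U_0\le2K^2$.

In Itô's formula for $U$, the control contributes at most $-2\kappa\rho$. The difference of the drifts contributes at most $C\rho$. So do the time derivatives, because $\theta_1^2\le\delta$. Since $\theta_{a'}^2\le\theta_a$ whenever $j_{a'}\le j_a+1$, the second-order terms are at most
$$C\sum_a\frac1{\theta_a}\sum_{a':\,j_{a'}\le j_a+1}\xi_{a'}^2\le C\rho.$$
For a large constant $\kappa$, we therefore have $U_t\le U_0+M_t$, where $M$ is a local martingale with
$$d\langle M\rangle\le C\rho\,|\xi|^2\,dt\le C\tau_R\,U\rho\,dt.$$

Let $\zeta$ be the first time $U$ reaches $K_1=2K^2+1$, with $\zeta=t_*$ if there is none. Switch off the control after $\zeta$. Then $\langle M\rangle_\zeta\le C\tau_RK_1^2$, and the exponential martingale inequality gives
$$\mathbf P(\zeta<t_*)\le e^{-c/\tau_R}=O(\delta^\infty).$$
On $\{\zeta=t_*\}$ we have $|\xi_t|^2\le K_1(t_*-t)$, so $Z'_{t_*}=Z_{t_*}$.

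*Step 3: change of measure.* For $i<n$, put
$$Y_i'=Z'_1(i\delta)+\varepsilon_i-\xi_1(i\delta)\mathbf 1_{\{i\delta\le\zeta\}}.$$
Then $Y'=Y$ on $\{\zeta=t_*\}$. The shifts of $B$ and of $(\varepsilon_i)$ have total squared norm at most $CK_1$. Girsanov's theorem and the Gaussian shift formula provide a density $\mathcal E$ under which $(Y',Z')$ has the law of the model started at $x'$, and which satisfies $\mathbf E[\mathcal E^{-1}]\le e^{CK_1}$. By the Cauchy–Schwarz inequality,
$$\mathbf E_x\Phi\le\mathbf E\,\Phi(Y',Z'_{t_*})+\mathbf P(\zeta<t_*)\le e^{CK_1/2}(\mathbf E_{x'}\Phi)^{1/2}+O(\delta^\infty).\qquad\square$$
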